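\documentclass[twoside]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{summary}{\vskip\baselineskip\noindent\small\textbf{Summary:} }{\vskip\baselineskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\renewcommand{\Re}{\operatorname{Re}}
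\renewcommand{\Im}{\operatorname{Im}}

\title{\bf How many independent OU factors does it take to imitate a supOU stochastic volatility model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{summary}
We compare $n$ returns of a supOU stochastic volatility model with those of models whose volatility is a sum of $K$ independent OU processes driven by arbitrary subordinators. In the supOU model the density of the mean reversion rate is $a^{\alpha-1+o(1)}$ at zero, with $\alpha>1$. Its subordinator has all moments and Blumenthal--Getoor index below $\min\{1,2(\alpha-1)\}$. While $O(\log^2n)$ factors reproduce all joint moments of bounded order to polynomial accuracy, we show that approximation in total variation takes $n^{1/(2\alpha)+o(1)}$ factors. For testing the hypothesis of at most $K$ factors the threshold is $K=n^{2/(4\alpha+1)+o(1)}$. In particular, one test separates all these supOU models with $\alpha<2$ (long memory) from all superpositions of $n^{2/9}$ factors, and the exponent $2/9$ is optimal.
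\end{summary}

{\renewcommand{\thefootnote}{}
\footnotetext{AMS 2020 subject classification: Primary: 62M07, 62M10; Secondary: 60G51, 62C20, 91B70}}

\section{Introduction}

In the stochastic volatility (SV) model of \citet{BNS} the variance of a log price is an Ornstein--Uhlenbeck (OU) process
\[
\Sigma_t=\int_{-\infty}^te^{-a(t-s)}\,dL_s ,
\]
driven by a subordinator $L$. A single rate $a$ fits the autocorrelations of squared returns poorly, and two remedies are in use. One adds up finitely many independent OU processes, called factors. The other draws a new rate from a continuous distribution $\pi$ for each jump of $L$. This gives the supOU processes of \citet{BN} and \citet{BSt11} and the supOU SV model of \citet{BSt13}. Only the second remedy can produce long memory.

Whether returns can tell the two apart is not obvious. \citet{LeB} showed by simulation that a volatility model with three factors already looks like a long memory model. \citet{GS} compared a continuous and a two-component superposition on index data by Bayesian methods. \citet{STW} took $\pi$ to be a Gamma distribution, estimated it by the generalized method of moments (GMM), and pointed out that they had no means to test for long memory. \citet{CS} proved asymptotic normality of these estimators under short memory conditions, and \citet{GLT} found the limit laws of integrated supOU processes. The numerical literature suggests that very few factors should be enough. Power kernels are approximated by sums of exponentials at a superpolynomial rate \citep{BM}, and multifactor approximations of fractional volatility models are built on such sums, see \citet{AE} and \citet{BB}.

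In this paper we show that polynomially many independent factors are needed to imitate a supOU SV model, and we find the exponents. We assume that $\pi$ has density $a^{\alpha-1+o(1)}$ at zero, that $L$ has all moments, and that its Blumenthal--Getoor index is below $\min\{1,2(\alpha-1)\}$. The competing factors may have any rates and any subordinators. Joint moments of bounded order, which are all that the above GMM estimators use, can be matched with $O(\log^2n)$ factors. The law of $n$ returns takes $n^{1/(2\alpha)+o(1)}$ factors. For testing the composite hypothesis that there are at most $K$ factors, the threshold is the smaller number $n^{2/(4\alpha+1)+o(1)}$, and it is attained without knowledge of the supOU model. As a consequence we get a consistent test for long memory in this class which needs no parametric form of $\pi$. We know of no earlier lower bound on the number of factors in either problem.

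The exponents have a simple explanation. A sample contains about $nT^{-\alpha}$ jumps of unit size and lifetime $T$, and the rate of each can be measured with relative error $T^{-1/2}$. The longest lifetime is $T=n^{1/\alpha}$, and at this scale there are $n^{1/(2\alpha)}$ distinguishable rates. If the rates of the competitor are unknown, it is exposed only when one rate occurs twice. By the birthday problem this can be seen when $K\ll\min\{(nT^{-\alpha})^2,T^{1/2}\}$, and the best choice of $T$ gives the second exponent. Two difficulties have to be overcome. Under long memory sample averages do not reach the accuracy $T^{-1/2}$. Moreover, a competitor might forge slow jumps out of many others.

Some of our tools are borrowed. Approximating a mixing distribution by matching moments is standard for independent observations, see \citet{GV}. For Gaussian location mixtures \citet{MWY} determine the number of atoms needed. Tests based on coincidences are known from uniformity testing, see \citet{Pan}. Our iterated majority vote is a relative of the remedian of \citet{RB}.

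The paper has the following structure. Section~\ref{sec:review} reviews the model and Section~\ref{sec:main} states the main results. In Section~\ref{sec:upper} we construct the finite superpositions, and in Section~\ref{sec:lower} the tests. Section~\ref{sec:ex} treats the Gamma specification and Section~\ref{sec:concl} concludes.

\section{Review of the supOU SV model}\label{sec:review}

\subsection{SupOU processes and finite superpositions}

We write the mean reversion parameter as $-a$ with $a>0$ and take the sampling interval as the unit of time. The following definition covers both kinds of superposition.

\begin{definition}[shot noise SV model]
Let $b\ge0$ and let $\Lambda$ be a $\sigma$-finite measure on $(0,\infty)^2$. Consider a Poisson process of \emph{shots} $x=(\tau,a,u)$, with birth time $\tau\in\R$, rate $a$ and size $u$, and with intensity $d\tau\,\Lambda(da,du)$. The volatility and its integrals are
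\[
\Sigma_t=b+\sum_{x:\,\tau\le t}ue^{-a(t-\tau)},\qquad V_j=\int_{j-1}^j\Sigma_t\,dt=b+\sum_xf_x(j),
\]
where $f_x(j)=u\int_{j-1}^je^{-a(t-\tau)}1_{\{t\ge\tau\}}dt$. We require $V_j<\infty$ a.s. The log returns are $Y_j=\sqrt{V_j}\,Z_j$, where the $Z_j$ are i.i.d.\ standard normal and independent of the shots.
\end{definition}

The supOU SV model with drift $\gamma_0\ge0$, L\'evy measure $\nu$ and rate distribution $\pi$ is the case $\Lambda=\pi\otimes\nu$ and $b=\gamma_0\int a^{-1}\pi(da)$. We denote by $\cQ_K$ the set of shot noise SV models in which the rates take at most $K$ values. These are the models whose volatility is a sum of at most $K$ independent stationary OU processes, each driven by its own subordinator. For a model $Q$, the law of $(Y_1,\dots,Y_n)$ is $Q^n$.

Let $\mathcal N_v$ be the centred normal law with independent coordinates of variances $v_j$, and let $\TV\in[0,1]$ be the total variation distance. Differentiating the normal density with respect to the variance gives
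\begin{equation}\label{eq:lip}
\TV(\mathcal N_v,\mathcal N_{v'})\le v_0^{-1}\sum_j|v_j-v_j'|\qquad\text{if all }v_j,v_j'\ge v_0 .
\end{equation}
We also use that $0\le f_x\le u$ and $\int f_x(j)\,d\tau=u/a$. For a non-negative function $g$ and $y>0$, Markov's inequality yields
\begin{equation}\label{eq:markov}
\PP\Big(\sum_xg(x)>y\Big)\le\int\min\{1,g(x)/y\}\,d\tau\,\Lambda(da,du).
\end{equation}

\subsection{The specification considered}

\begin{assume}\label{ass}
$P$ is a supOU SV model with the following properties for some $\alpha>1$.
\begin{itemize}
\item[a)] Near zero, $\pi$ has a density $\pi'$ with $\pi'(a)=a^{\alpha-1+o(1)}$ as $a\downarrow0$.
\item[b)] $\nu\ne0$, and there is $0<p<\min\{1,2(\alpha-1)\}$ such that $\int u^k\,\nu(du)<\infty$ for all $k\ge p$.
\end{itemize}
\end{assume}

Part a) holds for every density which is regularly varying at zero with index $\alpha-1$. It implies
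\begin{equation}\label{eq:pi}
\int_0^ya^{-\theta}\,\pi(da)=y^{\alpha-\theta+o(1)}\quad(y\downarrow0),\qquad\int a^{-\theta}\,\pi(da)<\infty\qquad\text{for }0\le\theta<\alpha .
\end{equation}
The autocovariance of $\Sigma$ at lag $t$ is proportional to $\int e^{-at}a^{-1}\pi(da)=t^{1-\alpha+o(1)}$. So $\alpha<2$ gives long memory and $\alpha>2$ gives short memory.

From now on $P$ satisfies Assumption~\ref{ass}. The letter $C$ denotes constants which do not depend on $n$ and may change from line to line. ``With high probability'' (whp) means with probability tending to one as $n\to\infty$.

\section{The number of factors}\label{sec:main}

\begin{theorem}[approximation]\label{th:approx}
Let $P$ satisfy Assumption~\ref{ass} and let $K=\lfloor n^\kappa\rfloor$ with $\kappa>0$.
\begin{itemize}
\item[a)] If $\kappa>1/(2\alpha)$, then $\inf_{Q\in\cQ_K}\TV(P^n,Q^n)\to0$.
\item[b)] If $\kappa<1/(2\alpha)$, then $\inf_{Q\in\cQ_K}\TV(P^n,Q^n)\to1$.
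\end{itemize}
\end{theorem}

A test is a measurable function $\psi_n$ of $(Y_1,\dots,Y_n)$ with values in $[0,1]$.

\begin{theorem}[testing]\label{th:test}
Let $K=\lfloor n^\kappa\rfloor$ with $\kappa>0$.
\begin{itemize}
\item[a)] If $P$ satisfies Assumption~\ref{ass} and $\kappa>2/(4\alpha+1)$, then every sequence of tests satisfies
\[
\E_P\psi_n\le\sup_{Q\in\cQ_K}\E_Q\psi_n+o(1).
\]
\item[b)] There are tests $\psi_n$, depending only on $\kappa$ and $n$, such that $\sup_{Q\in\cQ_K}\E_Q\psi_n\to0$, and $\E_P\psi_n\to1$ for every $P$ which satisfies Assumption~\ref{ass} with $\kappa<2/(4\alpha+1)$.
\end{itemize}
\end{theorem}

Between the two thresholds each single $K$-factor model can be refuted, but the class of all of them cannot. Parts a) of both theorems are proved in Section~\ref{sec:upper} and parts b) in Section~\ref{sec:lower}.

\begin{corollary}[a test for long memory]\label{cor}
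There are tests whose rejection probability
\begin{itemize}
\item[(i)] tends to one under every $P$ satisfying Assumption~\ref{ass} with $\alpha<2$,
\item[(ii)] tends to zero under every $P$ satisfying Assumption~\ref{ass} with $\alpha>2$,
\item[(iii)] tends to zero uniformly over $\cQ_K$ with $K=\lfloor n^{2/9}\rfloor$.
\end{itemize}
If $2/9$ is replaced by a larger exponent, no tests satisfy both (i) and (iii).
\end{corollary}

\begin{proof}
The decreasing function $2/(4\alpha+1)$ equals $2/9$ at $\alpha=2$. The tests of Theorem~\ref{th:test}~b) with $\kappa=2/9$ satisfy (i) and (iii), and then (ii) follows from Theorem~\ref{th:test}~a). For $\kappa>2/9$ apply Theorem~\ref{th:test}~a) with $\alpha<2$ close to $2$.
\end{proof}

\begin{remark}
The independence of the factors is used throughout the proofs of parts b). We make no claim about factors with common jumps. If these jumps may have both signs, no polynomial bound should be expected, because $e^{-at}$ is well approximated by signed combinations of few fixed exponentials.
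\end{remark}

\section{Approximation by finite superpositions}\label{sec:upper}

We use Gauss quadrature in the following form. Let $\rho$ be a finite measure on a compact interval of length $l$ with midpoint $\bar a$. For each $r\in\N$ there is a measure $\rho_r$ on this interval with at most $r$ atoms and with the same moments of orders $0,\dots,2r-1$ (\citealp{Sz}, Section 3.4; if $\rho$ itself sits on at most $r$ points, take $\rho_r=\rho$). If $F$ is holomorphic on the disc $|\zeta-\bar a|<l$ and bounded there by $\|F\|$, then Cauchy's estimates for its Taylor coefficients give
\begin{equation}\label{eq:gauss}
\Big|\int F\,d\rho-\int F\,d\rho_r\Big|\le4^{1-r}\,\|F\|\,\rho(\R).
\end{equation}

\subsection{Matching the moments}

The first result adapts the usual approximation by exponential sums. We include it for comparison with Theorem~\ref{th:approx}~b).

\begin{proposition}\label{prop:mom}
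Let $P$ satisfy Assumption~\ref{ass} and fix $k,D\in\N$. There are models in $\cQ_K$, with $K=O(\log^2n)$, under which all joint moments of the returns of order at most $2k$ differ from those under $P$ by $O(n^{-D})$, uniformly in the lags.
\end{proposition}

\begin{proof}
These moments are polynomials, from a finite list, in the joint cumulants of $V$ of order $i\le k$. Apart from the summand $b$ for $i=1$, the cumulant of $V_{j_1},\dots,V_{j_i}$ is
\[
\int u^i\,\nu(du)\int F\,d\pi,\qquad F(a)=\int\prod_{l\le i}f_{(\tau,a,1)}(j_l)\,d\tau .
\]
The function $F$ is holomorphic for $\Re\zeta>0$, with $|F(\zeta)|\le1/\Re\zeta$. Hence the cumulants are bounded. By \eqref{eq:pi}, restricting $\pi$ to $[n^{-C},n^C]$ changes them by $O(n^{-D})$ if $C$ is large. On each of the $O(\log n)$ dyadic intervals covering this range, replace $\pi$ by its quadrature with $r$ atoms. By \eqref{eq:gauss} the total error is at most $C4^{-r}\int a^{-1}\pi(da)$, so $r=O(\log n)$ suffices.
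\end{proof}

\subsection{Matching the law}

\begin{proposition}\label{prop:upper}
Let $P$ satisfy Assumption~\ref{ass} and let $\chi,\epsilon>0$.
\begin{itemize}
\item[a)] If $\chi\alpha>1$, then $P^n$ is at distance $o(1)$ from $Q^n$ for some $Q\in\cQ_K$ with $K\le n^{\chi/2+3\epsilon}$.
\item[b)] If $\chi\alpha<1$, then $P^n$ is at distance $o(1)$ from a mixture of laws $Q^n$, $Q\in\cQ_K$, with $K\le n^{\chi/2+3\epsilon}+n^{2(1-\chi\alpha)+\epsilon}$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $a_*=n^{-\chi}$ and $h=\sqrt{a_*}\,n^{-2\epsilon}$. Divide the rates into the cells $[a_*(1+h)^k,a_*(1+h)^{k+1})$, $k\in\mathbb Z$, and write $\bar a$ for the midpoint of the cell of $a$. Call a shot \emph{exceptional} if $a<a_*$ and, in addition, $\nu$ is finite or $u^2>\bar a/a_*$. All other shots are \emph{regular}. We modify $P$ in four steps, each of which changes the law of the returns by $o(1)$.

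\emph{Step 1: a lower bound for the variances.} Fix a compact rectangle $[a_1,a_2]\times[u_1,u_2]\subset(0,\infty)^2$ of $\pi\otimes\nu$-measure $\lambda>0$. With probability at least $1-1/n$, each interval $[j-1-2\lambda^{-1}\log n,\,j-1]$, $1\le j\le n$, contains the birth of a shot from the rectangle. These shots then contribute at least $u_1e^{-a_2}n^{-2a_2/\lambda}\ge n^{-C_0}$ to every $V_j$. If $\nu$ is infinite, we take $u_1$ so small that $C_0=\epsilon$ is possible. By \eqref{eq:lip} we may add $v_0=n^{-C_0-2}$ to $b$. From now on all variances are at least $v_0$.

\emph{Step 2: truncation.} Remove the regular shots whose cell is not contained in $[n^{-C_1},n^{C_1}]$, those with $u\notin[n^{-C_1},n]$, and those with $\tau<-n^{C_1+1}$. If $C_1$ is large, their expected contribution to $V_1+\dots+V_n$ is $o(v_0)$, by \eqref{eq:pi} and Assumption~\ref{ass}~b). So \eqref{eq:lip} allows the removal. The expected number of remaining regular shots is at most $n^{C_2}$, and they lie in $O(h^{-1}\log n)$ cells.

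\emph{Step 3: the regular shots.} Given the birth times, sizes and cells of these shots, their rates are independent with laws $\pi(\cdot\mid\text{cell})$. We replace these laws by their quadratures with $r=\lceil(C_2+1)\log n\rceil$ atoms, one shot at a time, beginning with the shots with $a<a_*$.

Fix one shot and condition on all the others. Let $V_j^\circ\ge v_0$ be the variances without this shot, and put $w_j=V^\circ_j+f_{(\tau,\zeta,u)}(j)$ for complex $\zeta$ with $|\zeta-\bar a|\le h\bar a$. Note that $\Re\zeta\ge\bar a/2$. For a Borel set $E\subset\R^n$, let $F(\zeta)$ be the integral over $E$ of the product of the centred normal densities with complex variances $w_j$. For $\Re w>0$ such a density has $L^1$-norm $(|w|/\Re w)^{1/2}$. So if all $\Re w_j$ are positive on the disc, then $F$ is holomorphic and
\[
|F(\zeta)|\le e^{S/4},\qquad S=\sum_{j\le n}\Big(\frac{\Im w_j}{\Re w_j}\Big)^2 .
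\]
We show that this is the case and that $S=o(1)$ uniformly.

Let $\bar a<a_*$. Then $\nu$ is infinite and $u^2\le\bar a/a_*$. The shots of Step 1 have not been changed yet, so outside one event of probability at most $1/n$ we have $V^\circ_j\ge n^{-\epsilon}$ in all these replacements. For $t\ge0$ we have $|e^{-\zeta t}-e^{-\bar at}|\le h\bar at\,e^{-\bar at/2}\le4he^{-\bar at/4}$, and therefore
\[
\sum_j|f_{(\tau,\zeta,u)}(j)-f_{(\tau,\bar a,u)}(j)|^2\le32u^2h^2/\bar a\le32n^{-4\epsilon}.
\]
Hence $\Re w_j\ge n^{-\epsilon}/2$ and $S\le128n^{-2\epsilon}$.

Let $\bar a>a_*$. Choose $\ell=C\log n$ with $ne^{-\ell/2}\le v_0/(2n)$, and split the integral defining $f_{(\tau,\zeta,u)}(j)$ at $t-\tau=\ell/\bar a$. The later part has modulus at most $v_0/(2n)$. The earlier part has its argument in $[-h\ell,h\ell]$ and vanishes for all but $\ell/\bar a+2$ indices $j$. So $\Re w_j\ge v_0/2$, and $|\Im w_j|/\Re w_j$ is at most $\tan(h\ell)+1/n$ for those indices and at most $1/n$ for the others. Thus
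\[
S\le2(\ell/a_*+2)\tan^2(h\ell)+2/n=o(1).
\]

By \eqref{eq:gauss}, all replacements together cost at most $1/n+Cn^{C_2}4^{-r}=o(1)$. Finally we extend the new regular shots to all birth times, which is negligible as in Step 2. They use $O(h^{-1}\log^2n)\le n^{\chi/2+3\epsilon}$ rates.

\emph{Step 4: the exceptional shots.} Let $\Lambda_*$ be the restriction of $\pi\otimes\nu$ to the exceptional pairs $(a,u)$. For fixed $a<a_*$, the integral of $1+u$ with respect to $\nu$ over the exceptional sizes is at most $C(a_*/a)^{p/2}$. By \eqref{eq:pi}, the total mass $\lambda_*$ of $\Lambda_*$ is at most $a_*^{\alpha+o(1)}$. We use \eqref{eq:markov} together with $\int_0^\infty\min\{1,ye^{-at}\}dt\le a^{-1}(1+\log(1+y))$. It shows that the exceptional shots with $\tau\le0$ contribute more than $v_0/n^2$ to $\Sigma_0$ with probability at most
\begin{equation}\label{eq:old}
C\log n\int\frac{1+u}a\,\Lambda_*(da,du)\le a_*^{\alpha-1+o(1)}=o(1).
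\end{equation}
Here we used $p/2<\alpha-1$. Their contribution decreases in time, so by \eqref{eq:lip} they can be removed. If $\chi\alpha>1$, then $n\lambda_*\to0$, and whp no exceptional shot is born in $(0,n]$. This proves a).

For b), assume $\lambda_*>0$ and let $K'=\lfloor n^{2(1-\chi\alpha)+\epsilon}\rfloor$. Draw $K'$ independent pairs from $\Lambda_*/\lambda_*$, and replace $\Lambda_*$ by the random measure which gives mass $\lambda_*/K'$ to each of them. This defines a mixture of models in $\cQ_K$. The random measure has mean $\Lambda_*$ and the left side of \eqref{eq:old} is linear in $\Lambda_*$, so the shots with $\tau\le0$ are again negligible. Each shot born in $(0,n]$ picks one of the $K'$ pairs uniformly. If no index is picked twice, their rates and sizes are i.i.d.\ with law $\Lambda_*/\lambda_*$, as under $P$. A repetition has probability at most $(n\lambda_*)^2/K'\to0$.
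\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:approx}~a) and \ref{th:test}~a)]
For the first statement take $\chi$ slightly above $1/\alpha$ and $\epsilon$ small. For the second take $\epsilon$ small and $\chi=4/(4\alpha+1)$, so that $\chi/2=2(1-\chi\alpha)=2/(4\alpha+1)$. The mean of $\psi_n$ under the mixture is at most $\sup_{Q\in\cQ_K}\E_Q\psi_n$.
\end{proof}

\section{Tests based on slowly decaying shots}\label{sec:lower}

\subsection{Measuring the level of the volatility}

We first construct a statistic of $T$ returns which notices a shift of all variances by little more than $T^{-1/2}$, also under long memory.

\begin{definition}
A function $G:[0,\infty)^L\to[0,1]$ is called \emph{observable} if it is non-decreasing in each coordinate and $G(v)=\int\varphi\,d\mathcal N_v$ for a measurable $\varphi:\R^L\to[0,1]$.
\end{definition}

If $G$ is observable and $v'\in[0,\infty)^L$, then $G(\cdot+v')$ is observable, because $\mathcal N_{v+v'}=\mathcal N_v*\mathcal N_{v'}$. The same holds for averages of such shifts. Write a vector $v$ of length $qL$ as $q$ consecutive pieces $v^{(1)},\dots,v^{(q)}$ of length $L$. Let $\mathrm{Maj}_qG(v)$ be the probability that more than $q/2$ of $q$ independent Bernoulli variables with means $G(v^{(l)})$ equal one. This function is observable too, since the $l$-th vote can be drawn with probability $\varphi(y^{(l)})$.

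Given integers $q,M,i_0\ge1$ and $m\ge i_0+2$, we define observable functions $G_i$ of $q^i$ variables by
\[
G_{i_0}(v)=\PP\Big(q^{-i_0}\sum_jv_jZ_j^2>M\Big),\qquad G_{i+1}=\mathrm{Maj}_q\int_0^1G_i(\cdot+10\delta_iy)\,dy ,
\]
where $\delta_i=q^{(i-i_0)(1/m-1/2)}$. A number added to a vector is added to each coordinate. For $v$ of length $T=q^{m+1}$ we set
\[
H(v)=\frac1q\sum_{l=1}^qG_m(v^{(l)}).
\]

\begin{lemma}\label{lem:level}
Let $P$ satisfy Assumption~\ref{ass}, and let $\epsilon\in(0,1/2)$ and $s_0\ge1$. There are integers $M,i_0,m$ with the following property. For all large $q$ there is $s\in[s_0,M]$ such that, with $\delta=T^{\epsilon-1/2}$ and $V=(V_1,\dots,V_T)$,
\[
P\big(H(V+s-\delta)\le0.1\ \text{ and }\ H(V+s+\delta)\ge0.9\big)\ge1-Cq^{-2/m}.
\]
\end{lemma}

\begin{proof}
Fix $\theta\in(p/2,\alpha-1)$. Choose $i_0$ with $i_0(\theta-p/2)\ge2$, then $m\ge i_0+2$ with $i_0+3\le2\epsilon(m+1)$, and $M\ge\E V_1+s_0+9$. We construct numbers $s_i$, $i_0\le i\le m$, such that
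\begin{equation}\label{eq:ind}
\E G_i(V+s_i-\delta_i)\le e_i,\qquad\E G_i(V+s_i+\delta_i)\ge1-e_i ,
\end{equation}
where $e_{i_0}=o(1)$ and $e_i\le Cq^{-2/m}$ for $i>i_0$. Here $V$ has the appropriate length. Since the autocovariances of $V$ tend to zero, $s_{i_0}=M-\E V_1$ works by Chebyshev's inequality.

Assume \eqref{eq:ind} for $i$ and put $L=q^i$. Define $\tilde V\le V$ by deleting, on each piece $((l-1)L,lL]$, the shots born before time $(l-2)L$. The pieces $\tilde V^{(l)}$ are identically distributed and $1$-dependent. On a piece, $V-\tilde V$ is bounded by the contribution of the deleted shots to $\Sigma_{(l-1)L}$. We use \eqref{eq:markov}, $\min\{1,y\}\le y^p$ and $\delta_{i+1}\ge L^{-1/2}$ to get
\begin{equation}\label{eq:cut}
P\Big(\max_{j\le qL}(V_j-\tilde V_j)>\frac{\delta_{i+1}}2\Big)\le CqL^{p/2}\int\frac{e^{-paL}}a\,\pi(da)\le CqL^{p/2-\theta}\le\frac Cq .
\end{equation}
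So for large $q$ the non-decreasing function $\Psi(s)=\E G_i(\tilde V^{(1)}+s)$ satisfies $\Psi(s_i-\delta_i)\le0.1$ and $\Psi(s_i+2\delta_i)\ge0.9$. Let $\bar\Psi(s)=\int_0^1\Psi(s+10\delta_iy)\,dy$. On $[s_i-8\delta_i,s_i-\delta_i]$ its slope lies between $0.08/\delta_i$ and $0.1/\delta_i$. It is at most $0.37$ at the left end of this interval and at least $0.63$ at the right end. Hence $\bar\Psi(s_{i+1})=1/2$ at a point $s_{i+1}$ whose distance from both ends exceeds $\delta_i$, and
\[
\pm\big(\bar\Psi(s_{i+1}\pm\delta_{i+1}/2)-1/2\big)\ge0.04\,q^{1/m-1/2}.
\]
The $q$ votes in $G_{i+1}(\tilde V+s)$ are $1$-dependent with mean $\bar\Psi(s)$, so their average has variance at most $1/q$. By Chebyshev's inequality the majority at $s=s_{i+1}\pm\delta_{i+1}/2$ falls on the wrong side with probability at most $Cq^{-2/m}$. Together with \eqref{eq:cut} and monotonicity this gives \eqref{eq:ind} for $i+1$.

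Take $s=s_m$. As $8\sum_i\delta_i\le9$ for large $q$, we have $s\in[s_0,M]$. Moreover $\delta_m\le T^{-1/2}q^{(i_0+3)/2}\le\delta$. The claim follows from \eqref{eq:ind}, stationarity and Markov's inequality.
\end{proof}

\subsection{Set-up of the tests}

A \emph{tuning} consists of positive integers $A,M,i_0,m,J$ and positive rationals $\chi,\epsilon,\beta,c,\omega$ with
\[
M\ge3A+2,\quad m\ge i_0+2,\quad J\ge7,\quad\epsilon<\tfrac12,\quad7\beta<\chi,\quad\omega+2c<1-\chi-4\beta .
\]
There are countably many tunings, and constants may depend on the tuning. We set
\begin{gather*}
q=\lfloor n^{\chi/(m+1)}\rfloor,\qquad T=q^{m+1},\qquad\delta=T^{\epsilon-1/2},\qquad\eta=n^{-\beta},\\
R=\lceil n^{4\beta}\rceil,\qquad W=\lfloor n/(RT)\rfloor,\qquad N=n^\omega .
\end{gather*}
Then $T\sim n^\chi$, and $Nn^{2c}\le W$ for large $n$.

Divide $(0,WRT]$ into $W$ \emph{windows}, each made of $R$ \emph{blocks} of length $T$. The first $\lfloor W/2\rfloor$ windows form the first half and the others the second half. In a given window we call the first block $I_0$ and the last $J$ blocks $I_1,\dots,I_J$. The block $I_0$ provides a reference level. We look for shots born in $I_1\cup I_2$ and measure their decay on $I_3,\dots,I_J$. For a sequence $v$, let $v_I$ be its restriction to the integers in $I$, and put
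\[
D_i(v)=\frac1T\sum_{j\in I_{i+1}}v_j-\frac1T\sum_{j\in I_i}v_j,\qquad\hat D_i=D_i\big((Y_j^2)_j\big),\qquad d_i(x)=D_i(f_x),\qquad1\le i<J .
\]
Let $j_0$ be the first integer in $I_3$. The \emph{profile} $g_{z,a}$ is the function which equals $ze^{-a(t-j_0)}$ on $I_3\cup\dots\cup I_J$ and zero on $I_0$. We use the boxes
\[
\cB_l=\Big\{(z,a):\ \frac1{lA}\le z\le lA,\ \frac1{2l}\le aT\le2l\Big\},\qquad l=1,2,3 .
\]
We say that a function $g$ \emph{fits $v$ with margin} $\mu>0$ if for some $s\in[3A+2,M]$
\begin{equation}\label{eq:fit}
H(v_I-g_I+s-\delta)\le\tfrac12-\mu,\qquad H(v_I-g_I+s+\delta)\ge\tfrac12+\mu
\end{equation}
holds for all $I\in\{I_0,I_3,\dots,I_J\}$.

\begin{lemma}\label{lem:comp}
Let $g,g'$ vanish on $I_0$ and be continuous on a block $I$. Suppose that $(g,s)$ and $(g',s')$ satisfy \eqref{eq:fit} on $I_0$ and $I$, with positive margins and the same $v$. Then $|g-g'|<4\delta$ at some point of $I$. In particular, if $g_{z,a}$ and $g_{z',a'}$ both fit $v$ and $(z,a)\in\cB_3$, then $|z-z'|+T|a-a'|\le C\delta$ for large $n$.
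\end{lemma}

\begin{proof}
The inequalities on $I_0$ and the monotonicity of $H$ give $|s-s'|<2\delta$. If $g-g'\ge4\delta$ on all of $I$, then $-g+s+\delta\le-g'+s'-\delta$ on $I$, which contradicts \eqref{eq:fit}. By symmetry and continuity the first claim follows. For the second, apply it to $I_3$ and $I_5$. There $g_{z,a}$ is bounded below, so the affine function $\log g_{z,a}-\log g_{z',a'}$ is $O(\delta)$ at two points at least $T$ apart.
\end{proof}

The values of $H$ in \eqref{eq:fit} can be estimated when $v=V$ and $g$ is zero or a profile from $\cB_3$. Indeed, $H(V_I-g_I+s\pm\delta)$ is the conditional mean, given $V$, of an average of $q$ conditionally independent functions of the returns with values in $[0,1]$. As its estimator we take this average at the nearest point of a grid of mesh $n^{-4}$ in $(s,z,a)$. The shifts $s\pm\delta-g$ are at least $1$, so by \eqref{eq:lip} the rounding changes $H$ by $O(T^2n^{-4})$. By Hoeffding's inequality and a union bound, whp and uniformly over all models,
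\begin{equation}\label{eq:acc}
\text{all these estimators, in all windows, have error at most }0.05 .
\end{equation}
We say that $g$ \emph{fits the data} with margin $\mu$ if the definition of a fit is satisfied with the estimators in place of $H$.

\begin{definition}
A window is \emph{quiet} if $|\hat D_i|\le\eta$ for all $i$. It is \emph{calibrated} if $g=0$ fits the data with margin $0.3$. For $l\in\{1,3\}$ it \emph{$l$-detects} the rate $a$ if some $g_{z,a}$ with $(z,a)\in\cB_l$ fits the data with margin $0.1$, and
\[
\hat D_1\ge\frac1{lA},\qquad\hat D_i\le-\sqrt\eta\quad\text{for }3\le i<J .
\]
By $\cE$ we denote the event that $\max_{j\le n}Y_j^2\le n^\beta$, that at most $Nn^{c/4}$ windows are not quiet, and that at most $Wn^{-c}$ windows are not calibrated.
\end{definition}

All these notions depend only on the returns and the tuning.

\subsection{Behaviour under an arbitrary shot noise model}

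We show that on $\cE$ almost every detection is caused by a single shot with nearly the detected rate, whatever the model is.

\begin{lemma}\label{lem:id}
Let $\xi=\sum_xd(x)$ be an a.s.\ absolutely convergent sum over a Poisson process, and assume $\PP(|\xi|>3\eta)\le\varrho\le1/10$. Then the points with $|d|>6\eta$ have total intensity at most $2\varrho$. The sum $\xi'$ over the other points satisfies $\PP(|\xi'|>y)\le2e^{5-y/(6\eta)}$ for all $y>0$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the intensity in question. By thinning, split off a Poisson process of points with $|d|>6\eta$ of intensity $\lambda'=\min\{\lambda,1/2\}$, and let $\xi''$ be the independent sum over all the remaining points. The event that no point is split off shows $\PP(|\xi''|>3\eta)\le e^{\lambda'}\varrho$. The event that exactly one is split off then shows
\[
\varrho\ge\lambda'e^{-\lambda'}(1-e^{\lambda'}\varrho)\ge\lambda'/2 .
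\]
Thus $\lambda=\lambda'\le2\varrho$, $\xi''=\xi'$ and $\PP(|\xi'|>3\eta)\le1/8$.

Let $X=\xi'/(6\eta)$ and let $\sigma^2$ be its variance. Since $1-\cos y\ge y^2/3$ for $|y|\le1$,
\[
e^{-\sigma^2/3}\ge|\E e^{iX}|\ge\tfrac78\cos\tfrac12-\tfrac18\ge e^{-1/2}.
\]
So $\sigma^2\le3/2$, and Chebyshev's inequality gives $|\E X|\le1/2+\sqrt2\sigma\le3$. Since $e^y-1-y\le y^2$ for $|y|\le1$, we get $\E e^{\pm X}\le e^{3+\sigma^2}\le e^5$. Markov's inequality finishes the proof.
\end{proof}

The following notions refer to the unobserved shots. A shot is \emph{new} in a window if it is born in the window after $I_0$. A new shot is \emph{marked} if $d_1(x)>6\eta$, and a window is marked if it has a marked shot. A marked shot $x=(\tau,a,u)$ is born in $I_1\cup I_2$. Therefore $f_x=g_{z,a}$ on $I_0,I_3,\dots,I_J$, with $z=z(x)=f_x(j_0)$. Let $\cX$ be the set of marked shots with $(z(x),a)\in\cB_2$ and $d_1(x)\ge1/(2A)$.

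Let $V^\circ$ be $V$ without the marked shots of the window considered. The window is \emph{good} if $g=0$ fits $V^\circ$ with margin $0.25$ and $|D_i(V^\circ)|\le2\eta$ for all $i$. It is \emph{clean} if it is good and has exactly one marked shot. We will use the following fact twice.
\begin{quote}
$(*)$\quad Whether a window is good is determined by the shots born before it and by its own unmarked shots. Its marked shots are independent of all of these.
\end{quote}

\begin{proposition}\label{prop:any}
Fix a tuning. Uniformly over all shot noise SV models $Q$, the probability that $\cE$ occurs and one of the following statements fails tends to zero.
\begin{itemize}
\item[a)] At most $3Wn^{-c}$ windows are not good, and at most $Nn^{-c/2}$ marked windows are not clean.
\item[b)] A window with $\pm\hat D_i\ge\sqrt\eta$ has a new shot with $\pm d_i(x)>6\eta$. In particular, a window which detects a rate is marked.
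\item[c)] Let $x=(\tau,a,u)$ be the marked shot of a clean window. If $(z(x),a)\in\cB_l$ and $d_1(x)\ge1/(lA)+3\eta$, where $l\in\{1,3\}$, then the window $l$-detects $a$. If the window $1$-detects a rate $a'$, then $|a-a'|\le C\delta/T$ and $x\in\cX$.
\end{itemize}
Moreover, if $Q(\cE)\ge1/2$ and $n$ is large, then for each $i$ the new shots of a window with $|d_i|>6\eta$ have intensity at most $n^{-c}$.
\end{proposition}

\begin{proof}
If $\max_jV_j>n^{2\beta}$, the conditional probability of $\max_jY_j^2\le n^\beta$ is at most $\PP(Z_1^2\le n^{-\beta})$. So we may assume $\max_jV_j\le n^{2\beta}$. Since $T\eta^2n^{-4\beta}\ge n^\beta$, Bernstein's inequality, applied given $V$, lets us also assume
\begin{equation}\label{eq:accD}
|\hat D_i-D_i(V)|\le\eta/2\qquad\text{in all windows and for all }i .
\end{equation}
We assume \eqref{eq:acc} as well.

Let $t_0$ be the right end of $I_0$ and let $O(t)$ be the contribution to $\Sigma_t$ of the shots born up to time $t_0$. Then $O(t_0+1)\le V_{t_0+1}\le n^{2\beta}$. From $ae^{-ay}\le1/y$ we get $|O'(t)|\le n^{2\beta}/(t-t_0-1)\le2n^{2\beta}/(RT)$ on $I_1\cup\dots\cup I_J$. So these shots contribute at most $2n^{2\beta}/R\le\eta$ to $|D_i(V)|$. If $\xi_i$ denotes the sum of $d_i(x)$ over the new shots, it follows that
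\begin{equation}\label{eq:xi}
|\hat D_i-\xi_i|\le2\eta .
\end{equation}

The vectors $(\xi_i)_i$ of different windows are i.i.d. Put $\varrho=Q(\max_i|\xi_i|>3\eta)$. On $\cE$, by \eqref{eq:xi}, at most $Nn^{c/4}$ windows have $\max_i|\xi_i|>3\eta$. If $W\varrho>2Nn^{c/4}$, then Chebyshev's inequality shows $Q(\cE)=o(1)$ uniformly, and there is nothing to prove. So assume
\[
\varrho\le2Nn^{c/4}/W\le2n^{-7c/4}.
\]
Lemma~\ref{lem:id} now gives the last claim of the proposition. It also shows that whp, in all windows and for all $i$, the new shots with $|d_i|\le6\eta$ contribute at most $\sqrt\eta/2$ to $\xi_i$ in absolute value. With \eqref{eq:xi} this proves b).

The marked shots of a window have intensity at most $2\varrho$, so whp at most $Wn^{-c}$ windows are marked. An unmarked window which is quiet and calibrated is good, by \eqref{eq:acc} and \eqref{eq:accD}. This gives the first part of a). Consider the first $\lfloor3Wn^{-c}\rfloor$ windows which are not good, or all of them if there are fewer. By $(*)$, the expected number of marked windows among them is at most $6Wn^{-c}\varrho\le12Nn^{-3c/4}$. The expected number of windows with two or more marked shots is at most $4W\varrho^2\le16Nn^{-3c/2}$. Markov's inequality gives the second part of a).

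In a clean window $V=V^\circ+f_x$. So $g_{z(x),a}$ fits $V$ with margin $0.25$, and $|\hat D_i-d_i(x)|\le3\eta$. If $(z(x),a)\in\cB_3$, then $d_i(x)\le-1/C$ for $3\le i<J$. With \eqref{eq:acc} this gives the first part of c). If the window $1$-detects $a'$, then some $g_{z',a'}$ with $(z',a')\in\cB_1$ fits $V$ with margin $0.05$, and $d_1(x)\ge1/A-3\eta$. Lemma~\ref{lem:comp} gives the second part.
\end{proof}

\subsection{Behaviour under the supOU SV model}

\begin{proposition}\label{prop:P}
Let $P$ satisfy Assumption~\ref{ass}. Let $\chi\in(0,1/\alpha)$ and $\epsilon\in(0,1/2)$ be rational, and let $\epsilon'>0$. There is a tuning with these $\chi$ and $\epsilon$, with $c+\beta<\epsilon'$ and $1-\chi\alpha-\epsilon'<\omega<1-\chi\alpha$, for which the following holds under $P$.
\begin{itemize}
\item[a)] $\cE$ occurs whp.
\item[b)] If $S_n\subset[1/T,2/T]$ are Borel sets of Lebesgue measure at least $1/(2T)$, then whp at least $N$ windows of the first half $1$-detect a rate in $S_n$.
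\item[c)] If $2(1-\chi\alpha)+\epsilon'<\chi(1/2-\epsilon)$, then whp no rate is $3$-detected in both halves.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $u_0$ with $\nu([u_0,2u_0])>0$ and an integer $A\ge\max\{2u_0,e^4/u_0\}$. Take $M,i_0,m$ from Lemma~\ref{lem:level} with $s_0=3A+2$. Let $r\ge2(\alpha-1)$ be an even integer. Choose successively
\begin{gather*}
c<\min\Big\{\frac\chi{m(m+1)},\ \frac{\chi(\alpha-1)}2,\ 1-\chi\alpha,\ \frac{\epsilon'}2\Big\},\qquad\beta<\frac c{8(r+4)},\\
1-\chi\alpha-4\beta-\frac c8<\omega<1-\chi\alpha-4\beta ,
\end{gather*}
and $J=4J'+3$ with an integer $J'\ge2/c$. This is a tuning of the required kind, and
\begin{equation}\label{eq:count}
WT^{1-\alpha}=n^{1-\chi\alpha-4\beta+o(1)}.
\end{equation}

a) All moments of $Y_1$ are finite, so whp $\max_jY_j^2\le n^\beta$, and \eqref{eq:acc} and \eqref{eq:accD} hold whp. By Lemma~\ref{lem:level}, $g=0$ fails to fit $V$ with margin $0.4$ in a given window with probability at most $Cq^{-2/m}=o(n^{-c})$. So whp at most $Wn^{-c}$ windows are not calibrated.

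The variable $D_i(V)$ has mean zero. We have $|d_i(x)|\le u\min\{1,(aT)^{-1}\}$ and $\int|d_i(x)|\,d\tau\le2u/a$. By \eqref{eq:pi} its cumulant of order $k\ge2$ is therefore bounded in modulus by
\[
C\int a^{-1}\min\{1,(aT)^{-1}\}^{k-1}\pi(da)\le T^{-\min\{\alpha-1,\,k/2\}+o(1)}.
\]
The $r$-th moment is a sum of products of such cumulants whose orders add up to $r$. Hence $\E D_i(V)^r\le T^{1-\alpha+o(1)}$. The expected number of windows with $\max_i|D_i(V)|>\eta/2$ is thus at most $W\eta^{-r}T^{1-\alpha+o(1)}=o(Nn^{c/4})$. All other windows are quiet. This proves a).

b) Consider the shots born in the first half of the block $I_2$ with $a\in S_n$ and $u\in[u_0,2u_0]$. They satisfy $d_1(x)\ge u_0e^{-2}/2\ge1/A+3\eta$ and $u_0e^{-4}\le z(x)\le2u_0$. So they are marked and have $(z(x),a)\in\cB_1$. Their intensity per window is $T^{1-\alpha+o(1)}$. By \eqref{eq:count}, whp at least $2N$ windows of the first half contain one. Now apply Proposition~\ref{prop:any}~a) and c).

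c) Here we have to control all detections, including those in windows which are not clean. We may assume $\cE$, \eqref{eq:acc} and the statements of Proposition~\ref{prop:any}. By Assumption~\ref{ass}~b) we may also assume that all shots born in $(0,n]$ have $u\le1/\eta$.

Tile $\cB_3$ by a grid of rectangles with sides $\delta$ and $\delta/T$, cut off at the boundary. Two profiles from one rectangle differ by at most $C\delta$. Call a rectangle \emph{active} if its range of rates contains a rate which is $3$-detected in the first half. A detecting window is not quiet, and by Lemma~\ref{lem:comp} the rates it detects lie in an interval of length $C\delta/T$. So at most $CNn^{c/4}/\delta$ rectangles are active.

For $k\in\{6,10,\dots,J-1\}$, call a new shot \emph{$k$-relevant} if it is born before $I_{k-3}$, $u\le1/\eta$ and $d_k(x)<-6\eta$. By Proposition~\ref{prop:any}~b), a detecting window has for each such $k$ a new shot with $d_k<-6\eta$. This shot is born before the end of $I_k$. If the window has no relevant shot, then each of the $J'$ disjoint intervals $I_{k-3}\cup\dots\cup I_k$ contains the birth of a shot with $|d_k|>6\eta$. By the last claim of Proposition~\ref{prop:any} this has probability at most $n^{-cJ'}\le n^{-2}$. So whp every detecting window has a relevant shot.

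Fix a window, an index $k$, a rectangle and an arbitrary non-negative sequence $v$. Let $U$ be the set of $k$-relevant $x$ such that some profile from the rectangle fits $v+f_x$ with a positive margin. We claim that
\begin{equation}\label{eq:U}
\int_Ud\tau\,\pi(da)\,\nu(du)\le\delta^2\eta^{-5}T^{1-\alpha+o(1)},
\end{equation}
uniformly in all these choices. For $x\in U$ the function $f_x$ is exponential from $I_{k-3}$ on, and $-d_k(x)$ is $1-e^{-aT}$ times its mean over $I_k$. It follows that $u\ge6\eta$, that $f_x\ge6\eta$ on $I_{k-3}\cup I_{k-2}\cup I_{k-1}$, and that $6\eta\le u\min\{aT,e^{-3aT}\}$. In particular $\eta^2\le aT\le\log n$.

Let $x,x'\in U$, with fitting profiles $g,g'$. Since new shots vanish on $I_0$, Lemma~\ref{lem:comp} applies to $g-f_x$ and $g'-f_{x'}$ on the blocks $I_{k-3}$ and $I_{k-1}$, where we extend the exponentials to real arguments. It gives two points at least $T$ apart at which $|f_x-f_{x'}|\le C\delta$, and hence $|\log f_x-\log f_{x'}|\le C\delta/\eta$. So $|a-a'|\le C\delta/(\eta T)$. If $(a,u)=(a',u')$, then $\log f_x-\log f_{x'}=a(\tau-\tau')$, so $|\tau-\tau'|\le C\delta T/\eta^3$. Finally, $\pi'\le T^{1-\alpha+o(1)}$ on $(0,T^{-1}\log n]$ and $\nu([6\eta,\infty))\le C/\eta$. The product of these four bounds gives \eqref{eq:U}.

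We now use the Mecke equation \citep[Theorem 4.1]{LP}. For a Poisson process $\Pi$ with intensity $\lambda$ and $F\ge0$ it states that $\E\sum_{x\in\Pi}F(x,\Pi)=\int\E F(x,\Pi\cup\{x\})\,\lambda(dx)$. Count the combinations of a window of the second half, an index $k$, a $k$-relevant shot of the window, and an active rectangle containing a profile which fits $V$ in this window. Adding a shot in the second half does not change which rectangles are active. So the expectation of this count, on the event that at most $CNn^{c/4}/\delta$ rectangles are active, is by \eqref{eq:U} and \eqref{eq:count} at most
\[
CW\,\frac{Nn^{c/4}}\delta\,\delta^2\eta^{-5}T^{1-\alpha+o(1)}\le n^{2(1-\chi\alpha)+c+\beta+o(1)}\,\delta\to0 .
\]
Outside the events of probability $o(1)$ already excluded, a rate which is $3$-detected in both halves makes the count positive. This proves c).
\end{proof}

\subsection{Proofs of the lower bounds}

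\begin{proof}[Proof of Theorem~\ref{th:approx}~b)]
Choose rationals $\chi<1/\alpha$ and $\epsilon>0$ with $\kappa<\chi(1/2-\epsilon)$, and take a tuning from Proposition~\ref{prop:P}. Let $Q_n\in\cQ_K$ be arbitrary. Let $S_n$ consist of the points of $[1/T,2/T]$ whose distance from every rate of $Q_n$ exceeds $T^{-1}\delta\log n$. Since $K\delta\log n\to0$, its measure is eventually at least $1/(2T)$.

Consider the event that $\cE$ occurs and at least $N$ windows $1$-detect a rate in $S_n$. Under $P$ it occurs whp, by Proposition~\ref{prop:P}. Under $Q_n$, whenever the statements of Proposition~\ref{prop:any} hold, each of these windows is marked and not clean, so there are at most $Nn^{-c/2}$ of them. Hence the $Q_n$-probability of the event tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}~b)]
We may assume $\kappa<2/5$, since otherwise $\psi_n=0$ will do. For a tuning with $2\omega>\kappa$, define a test which rejects if and only if
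\begin{itemize}
\item $\cE$ occurs,
\item at least $N$ windows of the first half $1$-detect a rate, and
\item no rate is $3$-detected in both halves.
\end{itemize}

We show that its rejection probability tends to zero uniformly over $Q\in\cQ_K$. Suppose that the first two conditions and the statements of Proposition~\ref{prop:any} hold. Then at least $N/2$ windows of the first half are clean with marked shot in $\cX$. Let $\cK$ be the set of rates of the marked shots of all such windows. It is determined by the shots born up to the end of the first half. For a rate $a$ of $Q$, let $\lambda_a$ be the intensity per window of the shots in $\cX$ with this rate, and put $\lambda(\cK)=\sum_{a\in\cK}\lambda_a$.

Call $a$ light if $W\lambda_a<N/(K\log n)$. The expected number of shots in $\cX$ with a light rate, over all windows, is at most $N/\log n$. So whp there are fewer than $N/4$ of them. By the Poisson tail bound, whp every rate with $W\lambda_a<\log n$ belongs to at most $\log^2n$ shots in $\cX$. Thus $\cK$ contains a rate with $W\lambda_a\ge\log n$, or it contains at least $N/(4\log^2n)$ rates which are not light. In both cases
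\[
W\lambda(\cK)\ge\min\Big\{\log n,\ \frac{N^2}{4K\log^3n}\Big\}=\log n
\]
for large $n$, because $2\omega>\kappa$.

At least $W/3$ windows of the second half are good. Go through them in order. We may assume that the marked shots of a window have intensity at most $1/2$, since otherwise $Q(\cE)=o(1)$ by the proof of Proposition~\ref{prop:any}. By $(*)$, each good window then has conditional probability at least $\lambda(\cK)/2$ of being clean with a marked shot in $\cX$ whose rate lies in $\cK$. The probability that $W\lambda(\cK)\ge\log n$ and that this fails in the first $\lceil W/3\rceil$ good windows is at most $n^{-1/6}$. If it succeeds once, two clean windows in different halves have marked shots in $\cX$ with the same rate. Both $3$-detect this rate by Proposition~\ref{prop:any}~c), and the test does not reject.

Now let $P$ satisfy Assumption~\ref{ass} with $\kappa<2/(4\alpha+1)$. For a rational $\chi$ slightly above $4/(4\alpha+1)$ we have
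\[
\kappa<2(1-\chi\alpha)<\chi/2 .
\]
With $\epsilon$ and $\epsilon'$ small, Proposition~\ref{prop:P} provides a tuning with $2\omega>\kappa$ whose test rejects whp under $P$.

It remains to remove the dependence on $P$. Enumerate the tests of all tunings with $2\omega>\kappa$ as $\psi_n^{(1)},\psi_n^{(2)},\dots$, setting a test to zero for the finitely many $n$ for which it is not defined. Choose $k_n\to\infty$ so slowly that $\sum_{k\le k_n}\sup_{Q\in\cQ_K}\E_Q\psi_n^{(k)}\to0$. Then $\psi_n=\max_{k\le k_n}\psi_n^{(k)}$ has the required properties.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

Let $\pi$ be a Gamma distribution with shape parameter $\alpha_\pi>1$ and any scale. Then Assumption~\ref{ass}~a) holds with $\alpha=\alpha_\pi$. Part b) holds for every $\alpha_\pi>1$ if the subordinator is a Gamma process, or a compound Poisson process whose jumps have all moments. For an inverse Gaussian subordinator it holds if $\alpha_\pi>5/4$.

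\citet{STW} simulate compound Poisson models with $\alpha_\pi=1.95$ and $\alpha_\pi=4$, and they estimate $\alpha_\pi=6.8$ for the S\&P 500. The corresponding exponents are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$\alpha_\pi$ & $\downarrow1$ & $1.95$ & $4$ & $6.8$\\ \hline
approximation, $1/(2\alpha_\pi)$ & $0.500$ & $0.256$ & $0.125$ & $0.074$\\
testing, $2/(4\alpha_\pi+1)$ & $0.400$ & $0.227$ & $0.118$ & $0.071$
\end{tabular}
\end{center}
So the number of factors grows polynomially even under short memory, but the exponents are small. This is compatible with the good fit of a few factors in samples of the usual size. Since we do not control the factors $n^{o(1)}$, the table does not give a recommendation for any fixed $n$.

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass} we have found the exact exponents for the number of independent OU factors which imitate a supOU SV model, both for approximation in total variation and for testing. The returns distinguish continuous from finite superpositions far beyond the range in which moments of bounded order can. The information sits in the decay rates of rare, long-lived shots.

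Several questions are left open. We do not know the exponents when the small jumps are more active than Assumption~\ref{ass}~b) allows, or when the factors may have common positive jumps. Leverage is not treated. Finally, our tests are designed for the asymptotic thresholds, and a version for moderate sample sizes has yet to be developed.

\end{document}
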